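# A Short Convergence Proof for Model Parallelism with Staleness

Claude

*Autonomous unpublished manuscript*

## Abstract

Diversely Stale Parameters (DSP) trains a pipelined neural network with one version of the weights in the forward pass and another in the backward pass. Xu, Huo and Huang proved that it converges on non-convex problems, both with SGD and with momentum SGD. Their proof tracks errors block by block and treats the two optimizers separately. We give one short proof of both theorems, with the original learning rate ranges and constants. A single telescoping sum bounds the bias of the whole gradient. In a norm on whole trajectories, the effects of staleness and momentum are bounded by the triangle inequality. One descent estimate then finishes the proof.

## 1. Introduction

A network that is split across devices can be trained faster if its blocks do not wait for each other. The weights of a block then change between the forward and backward passes of a batch. In the DSP algorithm of Xu, Huo and Huang [10], each block combines a stored input with its newest weights, so the update direction is both stale and biased. The main results of [10], Theorems 1 and 2 there, show that DSP nevertheless approaches critical points at the usual rate $O(1/\sqrt N)$.

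Several analyses cover related algorithms. Lian et al. [5] and Stich and Karimireddy [8] treat delayed SGD, but need an unbiased gradient at some stale point. Huo et al. [3] treat decoupled backpropagation under a bound on the second moment of the gradients. Ilin and Richtárik [4] treat a randomized model of PipeDream, with bounded block gradients and the same weights in both passes. A mismatch between the passes is studied on a quadratic model in [11], and pipelined analog training with bounded weights is studied in [9]. None of these results contains the DSP theorems, and the only earlier proof we know is that of [10].

For $K$ blocks, that proof estimates $K(K+1)/2$ gradient errors and recombines them by a weighted Jensen inequality. It then carries block-dependent weights through a sum over steps, blocks and delays. Momentum takes two more lemmas and a second descent calculation. We avoid this bookkeeping by estimating whole vectors and whole trajectories.

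- We write the entire gradient error as a sum of $K$ terms, each bounded directly by the assumptions (§3.1). No recombination is needed, and the squared bias bound has order $K$ instead of $K^3$.
- We bound staleness and momentum by the triangle inequality (§3.2). No recursion is unrolled and no weighted sums are exchanged.
- We deduce both theorems from one descent estimate (§4). It also shows that staleness need not affect the leading term of the rate.

Several ingredients are borrowed. The order in which we replace blocks, and the expansion of the square at the forward parameters, come from [10]. The auxiliary momentum sequence is that of [12], also used in [10]; see [2] for its averaging form and [6, 8] for virtual iterates in general. Charging delay errors to the sum of squared steps goes back to [1]. Bounding a recursion in a sequence norm is the small-gain idea of [13], used in optimization in [7].

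## 2. Background

The parameters $x=(x_0,\dots,x_{K-1})$ are divided among $K$ differentiable blocks $f_k(\,\cdot\,;x_k)$. For a sample with input $h_0$ and label $l$, let $F_k(x_0,\dots,x_k)$ be the output of block $k$. The objective $f(x)$ is the data average of the loss $\mathcal L(F_{K-1}(x),l)$, and $f\ge f^*$. The average is either finite or an expectation that commutes with differentiation. For a vector-valued map, $\nabla$ denotes the transposed Jacobian. Vectors carry the Euclidean norm and matrices the operator norm.

Given forward parameters $u$ and backward parameters $x$, the DSP gradient $\mathcal G(u,x)=(\mathcal G_0,\dots,\mathcal G_{K-1})$ of a sample is defined by

$$
\begin{aligned}
h_{k+1}&=f_k(h_k;u_k), & e_K&=\nabla_h\mathcal L(h_K,l),\\
e_k&=\nabla_h f_k(h_k;x_k)\,e_{k+1},\qquad & \mathcal G_k&=\nabla_{x_k} f_k(h_k;x_k)\,e_{k+1}.
\end{aligned}\tag{1}
$$

This is Eq. (5) of [10]. When $x=u$ it is ordinary backpropagation, so the data average of $\mathcal G(u,u)$ is $\nabla f(u)$.

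Block $k$ has staleness $\Delta t_k$, and $\Delta t=\max_k\Delta t_k$. Batch $n$ uses the backward parameters $x^n$ and the forward parameters $u^n$, where

$$u^n_k=x_k^{\,n-\Delta t_k},\qquad x^n=x^0\ \text{ for } n<0 .$$

The point $u^n$ is written $x^{n'}$ in [10]. The initial point $x^0$ is fixed, and the history $\mathcal F_n$ of batches $0,\dots,n-1$ determines $x^n$ and $u^n$. Batch $n$ gives a stochastic gradient $g^n$ whose conditional mean $\bar g^n=\mathbb E[g^n\mid\mathcal F_n]$ is the data average of $\mathcal G(u^n,x^n)$.

The optimizer is stochastic unified momentum [12], with $0\le\beta<1$, a real parameter $s$, and deterministic learning rates $\alpha_n>0$:

$$
y^{n+1}=x^n-s\alpha_ng^n,\qquad x^{n+1}=x^n-\alpha_ng^n+\beta(y^{n+1}-y^n),\qquad y^0=x^0. \tag{2}
$$

SGD is the case $\beta=s=0$.

## 3. Whole Gradients and Whole Trajectories

This section introduces the two tools of the proof. Section 3.1 concerns one batch, and Section 3.2 concerns a run of $N$ batches.

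### 3.1. Hybrid Gradients

Keep the forward pass at $u$, and run the backward pass at

$$w^{(k)}=(u_0,\dots,u_{k-1},x_k,\dots,x_{K-1}),\qquad\text{so that } w^{(0)}=x,\quad w^{(K)}=u .$$

Above block $k$, the passes at $w^{(k)}$ and $w^{(k+1)}$ both coincide with (1). They give the same gradients there and send the same $e_{k+1}$ to block $k$. From block $k$ downward, each is ordinary backpropagation of $e_{k+1}$ through $F_k$, because $h_0,\dots,h_k$ depend only on $u_0,\dots,u_{k-1}$. By the chain rule,

$$
\mathcal G(u,w^{(k)})-\mathcal G(u,w^{(k+1)})=\Big(\big[\nabla F_k(u_0,\dots,u_{k-1},x_k)-\nabla F_k(u_0,\dots,u_k)\big]e_{k+1},\ 0\Big), \tag{3}
$$

where the zero fills the blocks above $k$. The sum of (3) over $k$ is the whole error $\mathcal G(u,x)-\mathcal G(u,u)$.

### 3.2. Trajectory Norm

For a sequence $a=(a^n)$ of random vectors, define

$$\|a\|_N=\Big(\sum_{n=0}^{N-1}\mathbb E\|a^n\|^2\Big)^{1/2}.$$

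This is an $L^2$ norm. It does not increase when we delay a sequence, padding it with zeros, or when we set some of its blocks to zero.

Put $z^n=(x^n-\beta y^n)/(1-\beta)$ and $\gamma_n=\alpha_n/(1-\beta)$. The update of $x$ in (2) then reads

$$z^{n+1}=z^n-\gamma_ng^n,\qquad z^0=x^0. \tag{4}$$

For SGD, $z=x$ and $\gamma_n=\alpha_n$. We will measure every error against the single number

$$R=\|(\gamma_ng^n)\|_N .$$

## 4. Convergence Analysis

We state the assumptions of [10] and three lemmas, and then specialize to the two optimizers. Proofs are in Appendices A–C. Sums over $n$ run from $0$ to $N-1$ unless other limits are shown.

**Assumption 1 (Bounded variance).** $\mathbb E\big[\|g^n-\bar g^n\|^2\mid\mathcal F_n\big]\le\sigma^2$.

**Assumption 2 (Lipschitz continuous gradient).** The map $\nabla f$ is $L$-Lipschitz, and so is every $\nabla F_k$ for every sample.

**Assumption 3 (Bounded error gradient).** For every sample, the vectors $e_1,\dots,e_K$ that DSP computes in (1) have norm at most $M$.

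The formula for Assumption 3 in [10] does not distinguish forward from backward parameters. We follow its verbal statement and its use in the proof of Lemma 1 there, where it bounds the error gradients of (1). Appendix D shows that a bound for $u=x$ alone would make Theorem 1 false.

Assumptions 1–3 are in force throughout this section.

**Lemma 1 (Bias).** $\|\bar g^n-\nabla f(u^n)\|\le LM\sqrt K\,\|x^n-u^n\|$.

**Lemma 2 (Lag).** Let

$$\theta=(1-\beta)s,\qquad p=\Delta t\,\big(|1-\theta|+|\theta|\big),\qquad r=p+\frac{\beta|1-\theta|}{1-\beta}.$$

Then $\|x-u\|_N\le pR$ and $\|z-u\|_N\le rR$. For SGD, $p=r=\Delta t$.

**Lemma 3 (Descent).** Let $\gamma_n\le\gamma$ for all $n$, let $\lambda>0$, and put $C=1+r^2/\lambda+\gamma LKM^2p^2$. If $\gamma L(C+\lambda)\le1$, then

$$\sum_n\gamma_n\mathbb E\|\nabla f(u^n)\|^2\le2\,[f(x^0)-f^*]+CL\sigma^2\sum_n\gamma_n^2. \tag{5}$$

The two theorems of [10] follow by taking $\lambda=1$ and $\lambda=2$. In both we take $L,M>0$ and $\Delta t\ge1$, so that their learning rate thresholds are defined.

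### 4.1. DSP with SGD

**Theorem 1** ([10, Theorem 1]). Put

$$c_0=M^2K(K+1)^2,\qquad c_1=-(\Delta t^2+2)+\sqrt{(\Delta t^2+2)^2+2c_0\Delta t^2}.$$

For any learning rates $\alpha_n\le c_1/(Lc_0\Delta t^2)$, DSP with SGD satisfies

$$\frac{\sum_n\alpha_n\mathbb E\|\nabla f(u^n)\|^2}{\sum_n\alpha_n}\le\frac{2\,[f(x^0)-f^*]}{\sum_n\alpha_n}+\frac{L\sigma^2\big(2+K\Delta t^2+\frac14Kc_1\big)\sum_n\alpha_n^2}{\sum_n\alpha_n}.$$

The learning rates need not be monotone. Our proof gives the smaller factor $1+\Delta t^2+c_1/(K+1)^2$ in place of $2+K\Delta t^2+\frac14Kc_1$.

**Corollary 1.** In Theorem 1, suppose that $\sum_{n\ge0}\alpha_n=\infty$ and $\sum_{n\ge0}\alpha_n^2<\infty$. Draw $J\in\{0,\dots,N-1\}$ independently of the run, with probabilities proportional to the learning rates. Then $\mathbb E\|\nabla f(u^J)\|^2$ and $\mathbb E\|\nabla f(x^J)\|^2$ tend to $0$ as $N\to\infty$.

### 4.2. DSP with Momentum SGD

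**Theorem 2** ([10, Theorem 2]). Put

$$
\begin{aligned}
c_2&=\frac{((1-\beta)s-1)^2}{(1-\beta)^2},\qquad c_3=M^2K(K+1)^2\Delta t^2(c_2+s^2),\\
c_4&=3+\beta^2c_2+2(1-\beta)^2\Delta t^2(c_2+s^2),\\
c_5&=\frac{2+\beta^2c_2}{1-\beta}+2(1-\beta)\Delta t^2(c_2+s^2)+\frac{c_6}{1-\beta},
\end{aligned}
$$

where $c_6=\frac12\big({-c_4}+\sqrt{c_4^2+4(1-\beta)^2c_3}\,\big)$. For a constant learning rate $\alpha\le c_6/((1-\beta)c_3L)$, DSP with the update (2) satisfies

$$\frac1N\sum_n\mathbb E\|\nabla f(u^n)\|^2\le\frac{2(1-\beta)[f(x^0)-f^*]}{N\alpha}+c_5\sigma^2L\alpha .$$

In either theorem, the learning rate $1/\sqrt N$ is admissible for large $N$ and gives the rate $O(1/\sqrt N)$.

**Remark 1.** Take $\gamma_n=\gamma$ and $\lambda=1/(2\gamma L)$ in Lemma 3, and let $\kappa=2r^2+KM^2p^2$. Whenever $\gamma L+\kappa\gamma^2L^2\le\frac12$, we get

$$\frac1N\sum_n\mathbb E\|\nabla f(u^n)\|^2\le\frac{2\,[f(x^0)-f^*]}{N\gamma}+L\sigma^2\gamma+\kappa L^2\sigma^2\gamma^2 .$$

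With $\gamma=1/\sqrt N$, the quantities $K$, $M$ and $\Delta t$ enter only a term of order $1/N$. The analogous fact for unbiased delayed gradients is known [5, 8].

## 5. Conclusion

Both convergence theorems for DSP follow from two estimates and one descent argument. The bias is at most a multiple of the gap between the forward and backward parameters. Over a whole run, this gap and the lag due to momentum are at most multiples of the size of the steps. Proving these estimates for whole vectors and whole trajectories removes the blockwise calculations and the separate descent proof for momentum.

## Appendix A. Basic Lemmas

**Proof of Lemma 1.** Take $(u,x)=(u^n,x^n)$. By Assumptions 2 and 3, the vector (3) has norm at most $LM\|x_k-u_k\|$. Summing over $k$ gives

$$\|\mathcal G(u,x)-\mathcal G(u,u)\|\le LM\sum_{k=0}^{K-1}\|x_k-u_k\|\le LM\sqrt K\,\|x-u\|.$$

Now average over the data. ∎

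Since $\nabla f$ grows at most linearly, Lemma 1 and Assumption 1 show by induction that all iterates and gradients have finite second moments. Every expectation below is therefore finite.

**Proof of Lemma 2.** Let $\delta^n=x^n-x^{n-1}$, which is zero for $n\le0$. Let $P_j$ keep the blocks with $\Delta t_k>j$ and set the others to zero. Then

$$x^n-u^n=\sum_{j=0}^{\Delta t-1}P_j\,\delta^{n-j},\qquad\text{so}\qquad\|x-u\|_N\le\Delta t\,\|\delta\|_N .$$

For SGD this completes the proof, since $\delta^{n+1}=-\gamma_ng^n$ and $z=x$.

In general, let $v^n=z^n-y^n$. Then $v^0=0$, $z-x=\beta v$ and $x-y=(1-\beta)v$. From (4) and $y^{n+1}=x^n-\theta\gamma_ng^n$ we get

$$v^{n+1}=\beta v^n-(1-\theta)\gamma_ng^n,\qquad\delta^{n+1}=(1-\beta)v^{n+1}-\theta\gamma_ng^n .$$

By the triangle inequality, the first identity gives $(1-\beta)\|v\|_N\le|1-\theta|R$. The second then gives $\|\delta\|_N\le(|1-\theta|+|\theta|)R$. Hence $\|x-u\|_N\le pR$ and $\|z-u\|_N\le pR+\beta\|v\|_N\le rR$. ∎

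**Proof of Lemma 3.** Let $A$ be the left side of (5), $D=f(x^0)-f^*$, and $S=\|(\gamma_n\bar g^n)\|_N$. By (4) and Assumption 2,

$$f(z^{n+1})\le f(z^n)-\gamma_n\langle\nabla f(z^n),g^n\rangle+\tfrac L2\gamma_n^2\|g^n\|^2 .$$

Since $\mathcal F_n$ determines $z^n$, taking expectations and summing gives

$$2\sum_n\gamma_n\mathbb E\langle\nabla f(z^n),\bar g^n\rangle\le2D+LR^2. \tag{6}$$

Now multiply the identity

$$\|\nabla f(u^n)\|^2+\|\bar g^n\|^2=2\langle\nabla f(z^n),\bar g^n\rangle+2\langle\nabla f(u^n)-\nabla f(z^n),\bar g^n\rangle+\|\bar g^n-\nabla f(u^n)\|^2$$

by $\gamma_n$, take expectations and sum. The left side becomes at least $A+S^2/\gamma$. On the right, bound the first term by (6), the second by Cauchy–Schwarz, Assumption 2 and Lemma 2, and the third by Lemmas 1 and 2:

$$A+S^2/\gamma\le(2D+LR^2)+2LrRS+\gamma L^2KM^2p^2R^2 .$$

We have $2rRS\le r^2R^2/\lambda+\lambda S^2$, and Assumption 1 gives $R^2\le S^2+\sigma^2\sum_n\gamma_n^2$. Therefore

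$$A+\big(1/\gamma-L(C+\lambda)\big)S^2\le2D+CL\sigma^2\sum_n\gamma_n^2. \tag{7}$$

The coefficient of $S^2$ is nonnegative by hypothesis. ∎

## Appendix B. DSP with SGD

**Proof of Theorem 1.** The number $c_1>0$ solves $c_1^2+2(\Delta t^2+2)c_1=2c_0\Delta t^2$. So the threshold $\gamma=c_1/(Lc_0\Delta t^2)$ satisfies $1/(\gamma L)=2+\Delta t^2+c_1/2$. Take $\lambda=1$ and $p=r=\Delta t$ in Lemma 3. Then

$$C=1+\Delta t^2+\frac{c_1}{(K+1)^2}\le1+\Delta t^2+\frac{c_1}{4}.$$

Hence $\gamma L(C+1)<1$ and $C\le2+K\Delta t^2+\frac14Kc_1$. Divide (5) by $\sum_n\alpha_n$. ∎

**Proof of Corollary 1.** Since $\gamma L(C+1)<1$, inequality (7) bounds $A$ and $S$, and hence $R$, uniformly in $N$. By Lemma 2,

$$\sum_n\alpha_n\mathbb E\|\nabla f(x^n)\|^2\le2A+2\gamma L^2\Delta t^2R^2 .$$

Divide this sum and $A$ by $\sum_n\alpha_n$, which tends to infinity. ∎

## Appendix C. DSP with Momentum SGD

**Proof of Theorem 2.** The definitions give $c_6(c_4+c_6)=(1-\beta)^2c_3$ and $(1-\beta)c_5=c_4+c_6-1$. The condition on $\alpha$ therefore says

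$$\gamma_n=\frac{\alpha}{1-\beta}\le\gamma:=\frac{c_6}{(1-\beta)^2c_3L}=\frac1{L(c_4+c_6)} .$$

In Lemma 2 we have $p=(1-\beta)\Delta t(\sqrt{c_2}+|s|)$ and $r=p+\beta\sqrt{c_2}$. The inequality $(a+b)^2\le2a^2+2b^2$ gives

$$\frac{r^2}2\le p^2+\beta^2c_2\le c_4-3,\qquad\gamma LKM^2p^2\le\frac{2c_6}{(K+1)^2}\le c_6 .$$

With $\lambda=2$ we get $C\le c_4+c_6-2$. Hence $\gamma L(C+2)\le1$ and $C\le(1-\beta)c_5$. Divide (5) by $N\alpha/(1-\beta)$. ∎

## Appendix D. The Error Gradient Assumption

This appendix is not used in the proofs. It shows that Theorem 1 fails if Assumption 3 is required only for $u=x$.

Take two blocks with scalar parameters, one sample, and $\sigma=0$. For $T>0$ and $\rho(a,b)=b-a^2/2$, let

$$
\begin{aligned}
f_0(h_0;x_0)&=\big(x_0,\ \tfrac12(x_0)^2\big),\\
f_1((a,b);x_1)&=\big(x_1+T\rho(a,b),\ b-T\rho(a,b)\cos x_1\big),\\
\mathcal L((a,b),l)&=\sin a+b .
\end{aligned}
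$$

Since $\rho$ vanishes on the outputs of block $0$, we have $F_1(x)=(x_1,\frac12(x_0)^2)$ and $f(x)=\frac12(x_0)^2+\sin x_1$. Assumption 2 thus holds with $L=1$. Eq. (1) gives

$$
\begin{gathered}
e_2=(\cos u_1,\,1),\qquad e_1=(0,1)+T(\cos u_1-\cos x_1)\,(-u_0,\,1),\\
\mathcal G(u,x)=\big(x_0+T(\cos u_1-\cos x_1)(x_0-u_0),\ \cos u_1\big).
\end{gathered}
$$

When $u=x$, both error gradients have norm at most $M=\sqrt2$, for every $T$.

Run SGD from $x^0=(1,0)$ with $(\Delta t_0,\Delta t_1)=(3,1)$ and a constant rate $\alpha\in(0,1)$ allowed by Theorem 1. Then $x^1=(1-\alpha,-\alpha)$ and $u^1=x^0$. After the second update, block $0$ equals

$$(1-\alpha)^2+T\alpha^2(1-\cos\alpha).$$

This is also the first coordinate of $\nabla f(u^5)$. For $N=6$, the left side of the bound in Theorem 1 tends to infinity with $T$, while the right side does not depend on $T$.
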